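\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\title{\LARGE \bf
A Short Regret Analysis for Parametrized Bandits with Binary Rewards
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of both regret theorems of Jiang and Srikant for their Two-Phase Algorithm, a policy for Bernoulli bandits whose success probabilities are logistic functions of an unknown $n$-dimensional vector. The two theorems follow from one deterministic inequality, which holds even in the epochs where the algorithm fails to form an estimate. Combined with the Chernoff bound, it gives regret $O(n \cdot h(T))$ on finitely many arms, for any $h \in \omega(\log T)$. Combined with the variance of a binomial, it gives regret $O(\sqrt{n^3 T})$ on the unit sphere. Our bounds hold at every time horizon, with constants no larger than the original ones. On the sphere, the same proof shows that a longer exploitation phase achieves $O(n\sqrt{T})$.
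\end{abstract}

\section{INTRODUCTION}
\subsection{Motivation}

In a multi-armed bandit problem, a player repeatedly selects one of several arms and sees only the random reward of that arm. Suppose, for instance, that the arms are products in a catalog, and the reward records whether a sale took place. If the chance of a sale is determined by a few known attributes of the product, then experiments on a few products are informative about all of them.

The Two-Phase Algorithm of Jiang and Srikant \cite{js} is a direct way to use this structure. It samples $n$ fixed arms, applies the inverse logistic function to their success frequencies, and solves for the unknown parameter. It then plays greedily for a while, and repeats.

The difficulty in analyzing it comes from the inversion. The inverse logistic function is not Lipschitz, and it is infinite when a frequency equals $0$ or $1$. The analysis in \cite{js} bounds the probability of such a ``bad'' epoch and conditions on its complement. On the sphere, it then passes from regret to an angle, from the angle to a single coordinate, and from that coordinate to a tail bound, which it integrates. In all, the two theorems rest on nine lemmas.

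We use the following observation instead. When the parameter is zero, all arms are tied. Every arm is therefore optimal for some parameter which is no farther from the truth than the origin is, so estimation errors can be clipped at that distance at no cost. After clipping, a bad epoch is just an epoch with a large error, and the inversion is Lipschitz. The clipping occurs only in the proof; the algorithm is unchanged.

\subsection{Model}

We work in the model of \cite{js}. The set of arms $U \subset \mathbb{R}^n$ is either a finite spanning set or the unit sphere. For $u \in U$ and $z \in \mathbb{R}^n$, let
$$\alpha_u(z) = f(u^\top z), \qquad f(x) = \frac{1}{1+e^{-x}} .$$
The derivative $f'$ is positive, even, decreasing in $|x|$, and at most $1/4$. We set $f^{-1}(0) = -\infty$ and $f^{-1}(1) = +\infty$, and apply $f$ and $f^{-1}$ to vectors coordinatewise.

An unknown preference vector $z^*$ is fixed. Each pull of arm $u$ returns a fresh Bernoulli reward of mean $\alpha_u^* = \alpha_u(z^*)$. Write $V$ for the set of arms of largest mean, and $\alpha_V^*$ for that mean. A policy which pulls $C_t$ at timestep $t$ has expected total regret
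$$E[R_T] = \sum_{t=1}^{T} E\left[\alpha_V^* - \alpha_{C_t}^*\right].$$
This is zero if $V = U$. We therefore assume $V \ne U$, which implies $z^* \ne 0$.

\subsection{Prior Work}

Jiang and Srikant \cite{js} introduced the algorithm and stated the two bounds which we reprove, as their Theorems 3.5 and 4.6. A three-phase precursor appears in Jiang's thesis \cite{jiang}. We know of no other proof of these two bounds. For finite arms, we keep their radius $\delta$, their exponent $\gamma$, and their use of the Chernoff bound, and we remove the bad-epoch estimate and the conditioning. For the sphere, we replace their argument. In both cases we count epochs as they do, but we assume none of their results.

Rusmevichientong and Tsitsiklis \cite{rt} considered linear rewards, and obtained regret of order $n\sqrt{T}$ on the sphere with a policy of the same form. They bound the greedy regret by the squared estimation error and then take expectations. This is the closest argument to our Section IV, which borrows this plan and the schedule $g(l) = l$. Their estimator is linear in the observations, so the difficulty described above does not arise for them.

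Abbasi-Yadkori \textsl{et al.} \cite{aas} and Hanawal \textsl{et al.} \cite{hls} also separated exploration from exploitation for linear rewards. The latter obtained $O(n \log^{1+\epsilon} T)$ on polyhedra, using the stability of the best arm under small errors, as we do in Section III.

Filippi \textsl{et al.} \cite{fcgs} treated generalized linear rewards with an optimistic policy. Using a lower bound on $f'$ to turn errors in the means into errors in the parameter is standard in that line of work. Abeille \textsl{et al.} \cite{afc} gave an optimistic policy for logistic rewards whose dependence on $z^*$ is much better than ours, along with a lower bound on the sphere. Their upper bounds carry logarithmic factors and concern a different algorithm.

\section{TWO-PHASE ALGORITHM}

The policy of \cite{js} is restated as Algorithm \ref{alg}. Its inputs are an invertible matrix $\Sigma$ whose columns $\Sigma_1, \ldots, \Sigma_n$ are arms, and a scheduling function $g$ from the positive integers to the nonnegative integers.

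\begin{algorithm}
\caption{Two-Phase Algorithm \cite{js}}
\label{alg}
\begin{algorithmic}[1]
\FOR{epochs $l = 1, 2, \ldots$}
  \STATE Pull each of $\Sigma_1, \ldots, \Sigma_n$ once \COMMENT{Phase 1}
  \STATE For each $i$, let $\hat{p}_{l,i}$ be the fraction of successes among the $l$ Phase 1 pulls of $\Sigma_i$ so far
  \IF{$\hat{p}_l \in (0,1)^n$}
    \STATE $\hat{z}_l \leftarrow (\Sigma^\top)^{-1} f^{-1}(\hat{p}_l)$
  \ELSE
    \STATE $\hat{z}_l \leftarrow 0$ \COMMENT{bad epoch}
  \ENDIF
  \STATE Let $C_{(l)}$ be any arm $u$ maximizing $\alpha_u(\hat{z}_l)$
  \STATE Pull $C_{(l)}$ a total of $g(l)$ times \COMMENT{Phase 2}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\beta = \Sigma^\top z^*$ and $p = f(\beta)$. The Phase 1 pulls are fixed in advance, so $\hat{p}_{l,i}$ is the average of $l$ independent $\mathrm{Ber}(p_i)$ variables.

Let $L$ be the number of epochs begun by timestep $T$, which is not random. Let $r_l = \alpha_V^* - \alpha^*_{C_{(l)}}$ be the regret of one Phase 2 pull in epoch $l$. Every pull costs between $0$ and $\alpha_V^*$, and the first $L-1$ epochs are complete. Hence
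\begin{align}
E[R_T] & \le \alpha_V^* n L + \sum_{l=1}^{L} g(l) E[r_l], \label{eq:regret} \\
T & \ge \sum_{l=1}^{L-1} \left( n + g(l) \right). \label{eq:time}
\end{align}

It remains to bound $E[r_l]$. Below, $\Vert \cdot \Vert$ is the maximum norm when $U$ is treated as a finite set (Section III), and the Euclidean norm when $U$ is the sphere (Section IV). Put $\rho = \Vert \beta \Vert > 0$. The preference vectors under which arm $u$ is optimal form the set
$$Z_u = \left\{ z \in \mathbb{R}^n : \alpha_u(z) \ge \alpha_v(z) \ \ \forall v \in U \right\},$$
which is closed and contains $0$. Define the \emph{margin} of $u$ by
$$d(u) = \min_{z \in Z_u} \Vert \Sigma^\top z - \beta \Vert ,$$
and the \emph{clipped error} $\xi_l \in [0,\rho]^n$ by
$$\xi_{l,i} = \min \left\{ \rho, \ \left| f^{-1}(\hat{p}_{l,i}) - \beta_i \right| \right\}.$$
Both theorems come from the next inequality.

\begin{lem}\label{lem:key}
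In every epoch and on every sample path,
$$d(C_{(l)}) \le \Vert \xi_l \Vert .$$
\end{lem}

Proof:
Let $u = C_{(l)}$, so that $Z_u$ contains both $0$ and $\hat{z}_l$. If some coordinate of $\xi_l$ equals $\rho$, then $z = 0$ gives $d(u) \le \rho \le \Vert \xi_l \Vert$. Otherwise $f^{-1}(\hat{p}_l)$ is finite, so it equals $\Sigma^\top \hat{z}_l$, and $z = \hat{z}_l$ gives $d(u) \le \Vert f^{-1}(\hat{p}_l) - \beta \Vert = \Vert \xi_l \Vert$.
\done

\section{ANALYSIS, FINITE ARMS}

Let $U$ be finite, and use the maximum norm. If $u \notin V$, then $z^* \notin Z_u$, so $d(u) > 0$. The constants
$$\delta = \min_{u \notin V} d(u), \qquad
\gamma = \min_{i, \pm} D\left( f(\beta_i \pm \delta) \,\Vert\, p_i \right)$$
are therefore positive, where
$$D(a \Vert b) = a \log \frac{a}{b} + (1-a) \log \frac{1-a}{1-b}.$$

We use the Chernoff bound in the following form \cite[Theorem 1]{hoeffding}. Let $Y$ be the average of $l$ independent $\mathrm{Ber}(b)$ variables, and let $a, b \in (0,1)$. Then $e^{-l D(a \Vert b)}$ is an upper bound on $P(Y \ge a)$ if $a > b$, and on $P(Y \le a)$ if $a < b$.

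\subsection{Upper-bound Results}

\begin{lem}\label{lem:finite}
For every epoch $l$,
$$E[r_l] \le 2 \alpha_V^* n e^{-\gamma l}.$$
\end{lem}

Proof:
If $r_l > 0$, then Lemma \ref{lem:key} gives $\xi_{l,i} \ge \delta$ for some $i$, so
$$\hat{p}_{l,i} \ge f(\beta_i + \delta) \quad \mbox{or} \quad \hat{p}_{l,i} \le f(\beta_i - \delta).$$
Each of these $2n$ events has probability at most $e^{-\gamma l}$, and $r_l \le \alpha_V^*$ always.
\done

For strictly increasing $g$, let $g^{-1}(T)$ be the largest $l$ with $g(l) \le T$, or $1$ if there is none.

\begin{thm}\label{thm:finite}
Let $g$ be strictly increasing, with $g(l) \in \exp(o(l))$. Then the constant
$$k = \sum_{l=1}^{\infty} \max \left\{ g(l) e^{-\gamma l} - \tfrac{1}{2}, \ 0 \right\}$$
is finite, and for every $T$,
$$E[R_T] \le 2 \alpha_V^* n \left( k + g^{-1}(T) + 1 \right).$$
\end{thm}

Proof:
Since $g(l) e^{-\gamma l} \to 0$, only finitely many terms of $k$ are nonzero. By (\ref{eq:regret}) and Lemma \ref{lem:finite},
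\begin{align*}
E[R_T] & \le \alpha_V^* n L + 2 \alpha_V^* n \sum_{l=1}^{L} g(l) e^{-\gamma l} \\
& \le 2 \alpha_V^* n (k + L).
\end{align*}
By (\ref{eq:time}), either $L = 1$ or $g(L-1) \le T$, so $L \le g^{-1}(T) + 1$.
\done

\begin{remark}
This implies Theorem 3.5 of \cite{js}, which has a constant $k_2$ in place of $k$. Indeed, $\delta$ is the largest radius such that only arms of $V$ are optimal for $z$ whenever $\Vert \Sigma^\top z - \beta \Vert < \delta$, so our $\delta$ and $\gamma$ are theirs. Their $k_2$ is the sum of $g(l)(e^{-\gamma l} + e^{-k_1 l})$ up to the last $l$ at which this term exceeds $1/2$. Hence $k \le k_2$ term by term, whatever the value of their constant $k_1 > 0$.
\end{remark}

\begin{cor}
For any $h \in \omega(\log T)$, there is a scheduling function, depending only on $h$, for which
$$E[R_T] \in O(n \cdot h(T)) \quad \mbox{as } T \to \infty .$$
In particular, this holds for $h(T) = \log T \cdot \log^* T$, where $\log^*$ is the iterated logarithm.
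\end{cor}

Proof:
With $t$ ranging over the positive integers, let
$$g(l) = l + \max \left( \{0\} \cup \{ t : h(t) \le l \} \right).$$
This is finite and strictly increasing. For each $\epsilon > 0$, we have $t \le e^{\epsilon h(t)}$ for all $t$ beyond some $t_\epsilon$, so $g(l) \le l + t_\epsilon + e^{\epsilon l}$. Thus $g(l) \in \exp(o(l))$. If $l \ge h(T)$ then $g(l) > T$, so $g^{-1}(T) \le \max\{1, h(T)\}$. Now apply Theorem \ref{thm:finite}.
\done

\begin{remark}
Avoiding the bad-epoch estimate also closes a gap. Lemma 3.2 of \cite{js}, which is used for both theorems there, bounds the probability of a bad epoch by $2n \exp\{-2l f(-\Vert z^* \Vert_2)\}$. For $n = 1$, $\Sigma_1 = 1$, $f(z^*) = 0.9$ and $l = 10$, this is $2e^{-2} < 0.28$, while the probability exceeds $0.9^{10} > 0.34$. Our proofs show that the two theorems are nevertheless true as stated.
\end{remark}

\subsection{Generalization to Arm-dependent Rewards}

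As in \cite{js}, a success on arm $u$ may instead pay a known amount $w_u > 0$. We then replace $\alpha_u$ by $w_u \alpha_u$ in the definitions of $V$, $C_{(l)}$, $Z_u$ and the regret.

The sets $Z_u$ are still closed, but need not contain $0$. We therefore take $\rho = \infty$, and set $d(u) = \infty$ if $Z_u$ is empty. Lemma \ref{lem:key} still holds, as its first case is now trivial. If $\delta = \infty$, then Phase 2 incurs no regret. Otherwise, the proofs above apply unchanged and give
$$E[R_T] \le 2 n \left( k + g^{-1}(T) + 1 \right) \max_{u \in U} w_u \alpha_u^* .$$

\section{ANALYSIS, INFINITE ARMS}

Now let $U$ be the unit sphere, and use the Euclidean norm. As in \cite{js}, the exploration arms are the standard basis, so $\beta = z^*$ and $\rho = \Vert z^* \Vert$. Define
$$\lambda = f'(2\rho), \qquad K = \frac{1}{8 \rho \lambda^2}.$$
The margins of suboptimal arms can now be arbitrarily small. However, the regret of an arm is at most a constant times its squared margin, so a second moment suffices.

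\subsection{Upper-bound Results}

\begin{lem}\label{lem:sphere}
For every epoch $l$,
$$E[r_l] \le \frac{K n}{l}.$$
\end{lem}

Proof:
Let $u = C_{(l)}$ and $x = u^\top z^* \in [-\rho, \rho]$. The set $Z_u$ is the ray $\{ tu : t \ge 0 \}$. Thus $d(u)^2$ equals $\rho^2 - x^2$ if $x \ge 0$, and $\rho^2$ otherwise. In either case it is at least $\rho(\rho - x)/2$. By $f' \le 1/4$ and Lemma \ref{lem:key},
$$r_l = f(\rho) - f(x) \le \frac{\rho - x}{4} \le \frac{d(u)^2}{2\rho} \le \frac{\Vert \xi_l \Vert^2}{2\rho}.$$

Start at $\beta_i$ and move a distance $\xi_{l,i}$ towards $f^{-1}(\hat{p}_{l,i})$. We do not pass that point, and we stay inside $[-2\rho, 2\rho]$, where $f' \ge \lambda$. Hence $\lambda \xi_{l,i} \le |\hat{p}_{l,i} - p_i|$. Since $\hat{p}_{l,i}$ has mean $p_i$ and variance at most $1/(4l)$,
$$E[r_l] \le \frac{1}{2 \rho \lambda^2} \sum_{i=1}^{n} E\left[ (\hat{p}_{l,i} - p_i)^2 \right] \le \frac{Kn}{l}.$$
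\done

\begin{thm}\label{thm:sphere}
Let $g(l) = \lfloor cl \rfloor$ with $c > 0$. Then for every $T$,
$$E[R_T] \le \left( \alpha_V^* + cK \right) n L, \qquad L \le \sqrt{2T/c} + 1 .$$
\end{thm}

Proof:
By Lemma \ref{lem:sphere}, each term of the sum in (\ref{eq:regret}) is at most $cKn$. Since $n + \lfloor cl \rfloor \ge cl$, inequality (\ref{eq:time}) gives $T \ge c(L-1)^2/2$.
\done

\begin{cor}
The schedule $g(l) = \lfloor l/n \rfloor$ of \cite{js} gives
$$E[R_T] \le \left( \alpha_V^* + \frac{K}{n} \right) \left( \sqrt{2 n^3 T} + n \right),$$
and the schedule $g(l) = l$ gives
$$E[R_T] \le \left( \alpha_V^* + K \right) n \left( \sqrt{2T} + 1 \right).$$
These are $O(\sqrt{n^3 T})$ and $O(n \sqrt{T})$ respectively, with constants depending only on $\Vert z^* \Vert$.
\end{cor}

Proof:
Take $c = 1/n$ and $c = 1$ in Theorem \ref{thm:sphere}.
\done

\begin{remark}
The bound in Theorem 4.6 of \cite{js} is $(1 + 2/k_3) nL$ plus a positive term for the bad epochs, where $k_3 = 16 \rho \lambda^2 / \pi^2$. Since $2/k_3 = \pi^2 K$, the case $c = 1/n$ of Theorem \ref{thm:sphere} implies it. The Phase 2 coefficient is smaller by a factor of $\pi^2 n$, and the additional term is absent. The factor $n$ is saved because we add up the squared errors of the coordinates, instead of passing to the largest one and taking a union bound.
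\end{remark}

\section{CONCLUSIONS}

We have derived both regret theorems for the Two-Phase Algorithm from one fact: the margin of the chosen arm is at most the norm of the clipped estimation error. Neither proof conditions on an epoch being good, and the proof for the sphere needs no concentration inequality.

For fixed $\Vert z^* \Vert$, the rate $n\sqrt{T}$ obtained with $g(l) = l$ has the same order in $n$ and $T$ as the local minimax lower bound of \cite[Theorem 2]{afc}, which is $\Omega(n \sqrt{T f'(\rho)})$ for $T \ge n^2 / f'(\rho)$. We make no such claim about the dependence on $\Vert z^* \Vert$. Like the constant in \cite{js}, our $K$ grows exponentially for large $\Vert z^* \Vert$ and is unbounded as $\Vert z^* \Vert \to 0$.

\end{document}
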